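# ON THE SATURATION OF INDIRECT ESTIMATORS OF DENSITY RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density ratio $f(x_0)/g(x_0)$ can be estimated indirectly, by dividing a statistic of the first sample by a statistic of the second, or directly, by the kernel estimator of Ćwik and Mielniczuk (1989). We ask whether any indirect estimator can be as accurate as the direct one. We assume that $0<\lambda\le g\le1$ near $x_0$, with $\lambda<1$ and no smoothness of $g$, and that $\log(f/g)$ is Hölder smooth of order $\beta$ as a function of the distribution function $G(x)$. For samples of size $n$, the direct estimator attains the minimax mean squared error $n^{-2\beta/(2\beta+1)}$ for every $\beta$. Put $\ell=\log\{2/(1-\lambda)\}$. We construct indirect estimators which attain this rate when $\beta\le\max\{2,c_1\ell\}$. We also prove that, however large $\beta$ is, every indirect estimator has maximal mean squared error at least of order $n^{-2\gamma/(2\gamma+1)}$, where $\gamma=c_2\ell$. Here $c_1$ and $c_2$ are absolute constants.

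## 1. Introduction

We observe two independent random samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, the first from a distribution function $F$ with density $f$ and the second from $G$ with density $g$. We wish to estimate $f(x_0)/g(x_0)$, and we take $x_0=0$. Write $F=R\circ G$, where $R$ is a distribution function on $[0,1]$ with density $r$. Then $f=r(G)g$, and the target is
$$r_0=r(u_0),\qquad u_0=G(0).$$

The classical indirect estimator is the quotient of two kernel density estimators. The direct estimator of Ćwik and Mielniczuk (1989) is
$$\widetilde r=\frac1{nh}\sum_{i=1}^nK\Big(\frac{G_n(0)-G_n(X_i)}h\Big),$$
where $G_n$ is the empirical distribution function of the $Y_i$. Gijbels and Mielniczuk (1995) obtained its uniform rate of convergence, and Chen et al. (2009) expanded the mean squared errors of both estimators. Motoyama and Maesono (2018) smoothed $G_n$, compared the three resulting estimators, and noted that the quotient is unstable when its denominator is small. The expansions which they compare show a second difference. The leading bias of $\widetilde r$ involves only $r''(u_0)$, whereas that of the quotient involves $f''$ and $g''$. Thus $\widetilde r$ can profit from the smoothness of $r$ even when $f$ and $g$ have none.

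These comparisons concern one particular quotient. They do not tell us whether the fault lies with the kernel density estimator or with the separate treatment of the samples. We therefore call an estimator *indirect* if it has the form
$$A(X_1,\dots,X_n)\,B(Y_1,\dots,Y_n)$$
for arbitrary measurable real functions $A$ and $B$. The factors need not be consistent for $f(0)$ and $1/g(0)$. Each may depend on the parameters of the model and may be tuned on its own sample, but not on the other one.

Direct estimation is widely recommended (see Sugiyama et al. (2012)). A quotient of kernel estimators with a common bandwidth can exploit smoothness of the ratio alone up to the Lipschitz order (Kpotufe (2017)). Holzmann and Meister (2026) point out this limitation and overcome it by a direct local polynomial estimator. They measure smoothness in $x$, while we measure it in $G(x)$, the variable in which $\widetilde r$ smooths. For this model we know of no published indirect estimator which goes beyond the Lipschitz order, and of no published bound which separates all indirect estimators from $\widetilde r$.

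We show that indirect estimators can go beyond the Lipschitz order, but only by a finite amount. If $\lambda\le g\le1$ near $0$, the smoothness which they can exploit is of order $\log\{2/(1-\lambda)\}$. The reason is that composition is not commutative. An accurate indirect estimator attaches a number $a(G)$ to each distribution, with $a(R\circ G)-a(G)$ close to $\log r_0$ for smooth $R$. This relation passes to commutators of smooth maps. Iterated commutators produce changes of $G$ which are too fine for a sample to detect, at a cost whose exponent does not depend on the assumed smoothness.

Several tools are borrowed from other fields. We average over a weighted form of the Malliavin–Shavgulidze measure (see Bogachev (2010), Section 11.5), and we cut it off by fractional Sobolev norms as in Airault and Malliavin (1988). Generating fine scales by Lie brackets is familiar in control theory (Agrachev and Sarychev (2005)). The last step of the lower bound is a trade-off between bias and variance in the spirit of Low (1995).

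Section 2 gives the lower bound and two indirect estimators. Section 3 compares the direct and indirect methods, including the case of a small denominator. The main proofs are in the appendix.

## 2. Mean squared errors and saturation

Let $0<\lambda<1$ and $I=[-1/4,1/4]$. Let $\mathcal G(\lambda)$ consist of the distribution functions $G$ with $1/4\le G(0)\le3/4$ which have a density satisfying $\lambda\le g\le1$ on $I$. For $\beta,L>0$ define
$$\mathcal P=\mathcal P(\beta,L,\lambda)=\big\{(R\circ G,\,G):\ G\in\mathcal G(\lambda),\ \|\log r\|_{C^\beta[0,1]}\le L\big\}.$$
The norm is the sum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder constant, of exponent $\beta+1-\lceil\beta\rceil$, of the last of them. We study
$$\mathcal R_n(\beta,L,\lambda)=\inf_{\widehat r\ \mathrm{indirect}}\ \sup_{\mathcal P}E(\widehat r-r_0)^2,$$
and we put $\ell(\lambda)=\log\{2/(1-\lambda)\}$.

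No estimator of any kind has maximal risk of smaller order than $n^{-2\beta/(2\beta+1)}$. This is the usual two-point bound for a density at a point, applied with $G$ uniform and known (Tsybakov (2009), Chapter 2). The direct estimator attains this rate. The next bound is of a familiar type, and we prove it because we need uniformity in $G$.

**THEOREM 2.1.** *Let $K$ be Lipschitz with support in $[-1,1]$, and assume $\int K=1$ and $\int t^jK(t)dt=0$ for integers $1\le j<\beta$. If $1/n\le h\le1/4$, then*
$$\sup_{\mathcal P}E(\widetilde r-r_0)^2\le C\Big(h^{2\beta}+\frac1{nh}\Big),$$
*where $C$ depends only on $\beta$, $L$ and $K$.*

PROOF. We apply $G$ to the data, so that the $Y_i$ are uniform, the $X_i$ have density $r$, and the point of estimation is $u_0$. For $|t|\le1$ let
$$Q_t=\sup\{u\in[0,1]:G_n(u)\le G_n(u_0)-th\},\qquad\sup\emptyset=0.$$
If $|Q_t-u_0+th|>s$, then one of the two intervals with end points $u_0$ and $u_0-th\pm s$ lies in $[0,1]$ and has empirical mass differing from its length by at least $s$. By Bernstein's inequality this has probability at most $4\exp\{-ns^2/(2h+3s)\}$. Hence $E(Q_t-u_0+th)^2\le Ch/n$.

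Given the $Y_i$, the variance of $\widetilde r$ is at most $C(Q_{-1}-Q_1)/(nh^2)$, whose expectation is $O(1/(nh))$. The conditional mean is $h^{-1}\int K'(t)R(Q_t)dt$. As $R$ is Lipschitz, this differs by $O((nh)^{-1/2})$ in $L^2$ from
$$\frac1h\int K'(t)R(u_0-th)dt=\int K(t)r(u_0-th)dt=r_0+O(h^\beta).\qquad\square$$

Our main result is that indirect estimators saturate.

**THEOREM 2.2.** *There is an absolute constant $c_2$ with the following property. Let $0<\lambda<1$ and $\gamma=c_2\ell(\lambda)$. For all $\beta,L>0$ there is $c=c(\beta,L,\lambda)>0$ such that*
$$\mathcal R_n(\beta,L,\lambda)\ge c\,n^{-2\gamma/(2\gamma+1)}\qquad(n\ge1).$$
*In particular, if $\beta>\gamma$, every indirect estimator misses the rate of the direct estimator by a power of $n$.*

PROOF. See appendix.

In the proof, both $f$ and $g$ lie between $\lambda$ and $1$ on their common support. The maps $R$ are infinitely differentiable and belong to three fixed two-parameter families. Thus the loss is caused neither by poor overlap of the distributions nor by a rich class of ratios.

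To show that the order of $\gamma$ is correct, we introduce two indirect estimators. Each has the form $\widehat q_Y/\widehat q_X$, where the same statistic $\widehat q$ is computed from each sample. We describe $\widehat q_Y$.

For the first estimator $\widehat r_1$, let $N_-$ and $N_+$ count the $Y_i$ in $(-h,0]$ and $(0,h]$, and put
$$\widehat q_Y=\frac{(n+1)h}2\Big(\frac1{N_-+1}+\frac1{N_++1}\Big).$$
Thus $1/\widehat q_Y$ is the harmonic mean of two one-sided histograms.

The second estimator $\widehat r_2$ transforms the sample repeatedly towards uniformity. Iterated transformations were used by Ruppert and Cline (1994) to reduce the bias for a smooth density. Here the density is rough, and we use geometrically decreasing bandwidths $h_j=4^{-j}h_0$. Fix integers $k,J\ge1$, and write $\bar G_n=G_n-G_n(0)$. Define
$$\Psi_0(u)=\frac{h_0u}{\bar G_n(h_0)},\qquad\Psi_{j+1}=\Psi_j-\pi_j\circ\Psi_j,$$
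where $\pi_j$ is the polynomial of degree at most $k$ which interpolates $\Psi_j(\bar G_n(x))-x$ at $x=ih_j/k$, $i=0,\dots,k$. Let $\widehat q_Y$ be $\Psi_J'(0)$ truncated to $[e^{-L-1},e^{L+1}]$, with $\widehat q_Y=1$ if $\bar G_n(h_0)=0$.

**THEOREM 2.3.** *The following bounds hold with $C$ depending only on $\beta$ and $L$.*

(i) *If $\beta\le2$, $h\le1/4$ and $n\lambda h\ge1/4$, then*
$$\sup_{\mathcal P}E(\widehat r_1-r_0)^2\le C\Big(h^{2\beta}+\frac1{n\lambda h}\Big).$$

(ii) *There is an absolute constant $c_1>0$ such that, if $2<\beta\le c_1\ell(\lambda)$, $k=\lceil4\beta\rceil+7$ and $h_0=h_0(\beta,L)$ is a sufficiently small constant, then for every $J\ge1$*
$$\sup_{\mathcal P}E(\widehat r_2-r_0)^2\le C\Big(h_J^{2\beta}+\frac1{nh_J}\Big).$$

*Consequently, for fixed $\lambda$ and $\beta\le\max\{2,c_1\ell(\lambda)\}$, we have $\mathcal R_n(\beta,L,\lambda)\asymp n^{-2\beta/(2\beta+1)}$.*

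PROOF. See appendix.

**Example** Let $r$ be positive and twice continuously differentiable, and let $p_-$ and $p_+$ be the $G$-masses of $(-h,0]$ and $(0,h]$. The population version of the ordinary histogram quotient on $(-h,h]$ is
$$r_0+\tfrac12r'(u_0)(p_+-p_-)+O(h^2).$$
Its bias is of order $h$ if $g$ jumps at $0$ and $r'(u_0)\ne0$. By Taylor expansion, the population version of $\widehat r_1$ is
$$r_0+\frac{p_+p_-}6\Big\{r''(u_0)-\frac{3r'(u_0)^2}{2r_0}\Big\}+o(h^2).$$
The expression in braces is $r_0$ times the Schwarzian derivative of $R$, as in the classical distortion of cross-ratios (de Melo and van Strien (1993)). In the proportional odds model $R(u)=\vartheta u/\{1+(\vartheta-1)u\}$, the population version equals $r_0$ exactly, for every $G\in\mathcal G(\lambda)$ and $h\le1/4$.

## 3. Comparison

The bound for the direct estimator does not involve $\lambda$, whereas the bound for $\widehat r_1$ has $n\lambda$ in place of $n$. No indirect estimator avoids this cost of a small denominator.

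**THEOREM 3.1.** *Let $\beta\le2$, $\lambda\le1/2$, $n\ge3$ and $n\lambda\ge(\log n)^{2+1/\beta}$. Then*
$$\mathcal R_n(\beta,L,\lambda)\asymp(n\lambda)^{-2\beta/(2\beta+1)},$$
*with constants depending only on $\beta$ and $L$.*

PROOF. See appendix.

The table collects the orders of the maximal mean squared errors.

| Case | Direct estimator | Best indirect estimator |
|---|---|---|
| $\lambda$ fixed, $\beta\le\max\{2,c_1\ell(\lambda)\}$ | $n^{-2\beta/(2\beta+1)}$ | $n^{-2\beta/(2\beta+1)}$ |
| $\lambda$ fixed, $\beta>\gamma=c_2\ell(\lambda)$ | $n^{-2\beta/(2\beta+1)}$ | at least $n^{-2\gamma/(2\gamma+1)}$ |
| conditions of Theorem 3.1 | $n^{-2\beta/(2\beta+1)}$ | $(n\lambda)^{-2\beta/(2\beta+1)}$ |

For fixed $\lambda$, the rate $n^{-4/5}$ of the second-order direct estimator is therefore available indirectly, without any smoothness of $g$. For a fixed large $\beta$, indirect estimation is rate optimal when $\lambda$ is close to $1$ and loses a power of $n$ when $\lambda=1/2$. The bounds on a density usually affect only the constant in a minimax risk, but here they affect the exponent.

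We have not optimized $c_1$ and $c_2$. Our results do not give the exact order of $\mathcal R_n$ for $\beta>\max\{2,c_1\ell(\lambda)\}$, and we do not know whether the saturation level tends to $2$ as $\lambda\to0$.

## 4. Appendix

Both lower bounds start from the following lemma. In each case it suffices to bound its parameter $\varepsilon$ from below.

**LEMMA 4.1.** *Suppose that an indirect estimator has mean squared error at most $e^{-2L}\varepsilon^2/40$ on $\mathcal P$, where $0<\varepsilon\le1$. Then there is a function $a:\mathcal G(\lambda)\to\mathbf R$, lower semicontinuous in total variation, such that*
$$|a(F)-a(G)-\log r_0|\le6\varepsilon\quad\text{if }(F,G)\in\mathcal P\text{ and }F\in\mathcal G(\lambda),\tag{1}$$
$$|a(G)-a(\widetilde G)|\le4\varepsilon\quad\text{if }\ \mathrm{TV}(G^{\otimes n},\widetilde G^{\otimes n})\le1/2.\tag{2}$$

PROOF. Let $U=\log|A|$ and $V=\log|B|$, with the value $0$ where the factor vanishes. Chebyshev's inequality gives $P(|U+V-\log r_0|\le\varepsilon)\ge0.9$ on $\mathcal P$. Let $a(G)$ be the smallest median of $U$ when the sample comes from $G$. The sets $\{a\le t\}=\{G:P_G(U\le t)\ge1/2\}$ are closed.

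The pair $(G,G)$ belongs to $\mathcal P$ and has $r_0=1$. By independence there is a number $b$ with $P_G(|U+b|\le\varepsilon)\ge0.9$. It follows that
$$P_G(|U-a(G)|\le2\varepsilon)\ge0.9,\qquad P_G(|V+a(G)|\le3\varepsilon)\ge0.8.$$
Under $(F,G)$, the events $|U-a(F)|\le2\varepsilon$, $|V+a(G)|\le3\varepsilon$ and $|U+V-\log r_0|\le\varepsilon$ therefore have a common point. This gives (1). In the situation of (2), the events $|U-a(G)|\le2\varepsilon$ and $|U-a(\widetilde G)|\le2\varepsilon$ have $P_G$-probabilities at least $0.9$ and $0.4$, so they intersect. $\square$

The condition in (2) holds whenever the chi-square divergence between $G$ and $\widetilde G$ is at most $1/(2n)$.

### Proof of Theorem 2.2

The model grows as $\lambda$ decreases, so we may assume $\lambda\ge1/2$. In this proof $C$ and $c$ denote absolute positive constants, while $C'$ and $c'$ may depend on $\beta,L,\lambda$. None depends on $n$ or on the integer $J\ge2$, which we choose at the end. Put
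$$\eta=\tfrac14\log(1/\lambda)<\tfrac15,\qquad w=\frac2{e^J-1},\qquad p(x)=x+w,\qquad\tau(x)=\log(1+x/w).$$
Then $\tau$ maps $[0,2]$ onto $[0,J]$, and $dx=p\,d\tau$.

*Step 1. A measure on distributions.* For $y\in C[0,2]$ let $H(x)=\int_0^xe^{y(s)}ds$. On $\Omega=\{\|y\|_\infty\le2\eta\}$ we have $H(2)>1$, so we can define a symmetric distribution $G_y$ by
$$2G_y(x)-1=\min\{H(2\sqrt\lambda\,x),1\},\qquad0\le x\le\lambda^{-1/2}.$$
Its density lies between $\sqrt\lambda e^{-2\eta}=\lambda$ and $\sqrt\lambda e^{2\eta}=1$ on its support, which contains $I$. Thus $G_y\in\mathcal G(\lambda)$. The function $y\mapsto a(G_y)$ is Borel measurable. It is bounded on $\Omega$, by (2) applied at $O(n)$ points of the segment from $0$ to $y$.

By a *field* we mean an odd $C^\infty$ function $v$ on $\mathbf R$ which vanishes outside $[-1,1]$. Let $\phi_t$ be its flow, so that $\partial_t\phi_t=v\circ\phi_t$ and $\phi_0=\mathrm{id}$. The function $\varphi_t=\log\phi_t'$ is even, and $\|\varphi_t\|_\infty\le|t|\|v'\|_\infty$. Define
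$$T_ty=y+\varphi_t\circ H.$$
This replaces $H$ by $\phi_t\circ H$, so $T_t$ is also a flow. If $y,T_ty\in\Omega$, then
$$G_{T_ty}=R\circ G_y,\qquad R(u)=\tfrac12\{1+\phi_t(2u-1)\},\qquad\log r_0=(T_ty)(0)-y(0).\tag{3}$$

Let $\mathbb W$ be the $\sigma$-finite measure under which $y(0)$ has Lebesgue distribution and, given $y(0)$, the process $(y-y(0))/\eta$ is a standard Brownian motion in the time $\tau$. Suppose that $\Xi$ is bounded, measurable and zero outside $\{\|y\|_\infty\le\eta\}$, and that $|t|\|v'\|_\infty\le\eta$. We claim that
$$\int\Xi(T_ty)Z_t(y)\,d\mathbb W=\int\Xi\,d\mathbb W,\tag{4}$$
where
$$\log Z_t=-(\eta^{-2}+\tfrac12)\varphi_t(0)+\eta^{-2}\int_0^2p\,\big(\varphi_t''-\tfrac12\varphi_t'^2\big)(H)\,e^{2y}dx.$$

To see this, condition on $y(0)$. The map $T_t$ shifts the starting point by the constant $\varphi_t(0)$ and adds the adapted drift $\varphi_t'(H)e^y\,dx$. We may stop the drift as soon as $|y|\ge3\eta$, because such paths contribute to the left side neither with nor without stopping. The drift is then bounded. Girsanov's theorem and translation invariance in $y(0)$ give (4) with
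$$\log Z_t=-\eta^{-2}\int_0^2p\,\varphi_t'(H)e^y\,dy(x)-\tfrac12\eta^{-2}\int_0^2p\,\varphi_t'(H)^2e^{2y}dx.$$
By Itô's formula, $e^ydy=d(e^y)-\eta^2e^y(2p)^{-1}dx$. We integrate by parts, using $\varphi_t'(0)=0$ and $H(2)>1$. The stochastic integral becomes
$$(1+\eta^2/2)\varphi_t(0)-\int_0^2p\,\varphi_t''(H)e^{2y}dx,$$
which proves the claim.

*Step 2. Integration by parts.* Let $\partial_v$ denote differentiation along $T_t$ at $t=0$. For a smooth function $\omega$ and a constant $q$,
$$\partial_vy=v'(H),\qquad\partial_v\{\omega(H)e^{qy}\}=(v\omega'+qv'\omega)(H)e^{qy}.\tag{5}$$
Put $D_v=\partial_v+S_v$, where $S_v$ acts by multiplication and
$$S_v=\partial_tZ_t|_{t=0}=-(\eta^{-2}+\tfrac12)v'(0)+\eta^{-2}\int_0^Jp^2v'''(H)e^{2y}d\tau.$$
For two fields let $[v,\tilde v]=v\tilde v'-\tilde vv'$. Then $[v,\tilde v]'(0)=0$ and
$$[v,\tilde v]'''=(v\tilde v''''+2v'\tilde v''')-(\tilde vv''''+2\tilde v'v''').$$
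Hence (5) gives $\partial_v\partial_{\tilde v}-\partial_{\tilde v}\partial_v=\partial_{[v,\tilde v]}$ and $\partial_vS_{\tilde v}-\partial_{\tilde v}S_v=S_{[v,\tilde v]}$. Therefore
$$D_vD_{\tilde v}-D_{\tilde v}D_v=D_{[v,\tilde v]}.\tag{6}$$

We now define the functionals to which these operators will be applied. Regard paths as functions of $\tau$, and for $i=1,\dots,J$ put
$$\|z\|_{(i)}^6=\int_{i-1}^iz^6d\tau+\int_{i-1}^i\!\int_{i-1}^i\frac{\{z(\tau)-z(\tau')\}^6}{|\tau-\tau'|^3}d\tau d\tau'.$$
This is the $W^{1/3,6}$ norm. It is finite for $\mathbb W$-almost every $y$, and it is at most $C$ times the $C^1$ norm. It also satisfies $\sup_{[i-1,i]}|z|\le c_0\|z\|_{(i)}$ for an absolute $c_0$ (Di Nezza et al. (2012), Theorem 8.2).

Take a Gevrey function $\chi:\mathbf R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi^{(l)}|\le C^ll!^2$. Define
$$N_i=(c_0/\eta)^6\|y\|_{(i)}^6,\qquad\Xi_0=\prod_{i=1}^J\chi(N_i).$$
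On $[i-1,i]$, the path $y/\eta$ is its linear interpolant plus an independent Brownian bridge. The bridge is a centered Gaussian element of a separable Banach space, so each ball about zero has positive probability. If the $J+1$ end values and the $J$ bridge norms are all smaller in modulus than a suitable $c$, then $\Xi_0=1$. Thus
$$\int\Xi_0\,d\mathbb W\ge\eta\,c^J.\tag{7}$$

A *test functional* is one of the form $\Xi=D_{v_k}\cdots D_{v_1}\Xi_0$ with $k\ge0$. It vanishes unless all $N_i\le1$, and hence outside $\{\|y\|_\infty\le\eta\}$, a set of measure at most $2\eta$. By (5) and Hölder's inequality it is bounded and smooth along each flow, with bounded derivative. Also $D_v\Xi$ is linear in $v$ and uniformly bounded by a multiple of $\|v\|_{C^3}$. This justifies differentiating (4), and interchanging $D_v$ with integrals over a parameter of $v$.

Let $b$ be bounded and measurable on $\Omega$, and let $0<t_0\|v'\|_\infty\le\eta/2$. Suppose that $|b(T_ty)-b(y)|\le\delta$ whenever $|t|\le t_0$ and $y,T_ty\in\Omega$. Then every test functional satisfies
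$$\Big|\int b\,D_v\Xi\,d\mathbb W\Big|\le\delta\Big(\frac1{t_0}\int|\Xi|\,d\mathbb W+\int|D_v\Xi|\,d\mathbb W\Big).\tag{8}$$
Indeed, let $\bar b=t_0^{-1}\int_0^{t_0}b\circ T_s\,ds$. For small $t$, we have $|\bar b-b|\le\delta$ and $|\bar b\circ T_t-\bar b|\le\delta|t|/t_0$ wherever $y$ or $T_ty$ has norm at most $\eta$. Formula (4) for $\bar b\,\Xi$ gives
$$\int\bar b\,\{(\Xi\circ T_t)Z_t-\Xi\}\,d\mathbb W=-\int(\bar b\circ T_t-\bar b)(\Xi\circ T_t)Z_t\,d\mathbb W.$$
By (4) for $|\Xi|$, the right side has modulus at most $\delta|t|t_0^{-1}\int|\Xi|\,d\mathbb W$. We divide by $t$, let $t\to0$, and replace $\bar b$ by $b$ to get (8).

*Step 3. The fields and their iterated derivatives.* Let $\psi(u)=u^2/(1-u^2)$. For $m=0,1,2,3$ and $\theta\ge1$ define
$$v_{m,\theta}(u)=u(1-u^2)\{\theta\psi(u)\}^me^{-\theta\psi(u)}\quad(|u|<1),$$
and $v_{m,\theta}=0$ elsewhere. Using $u(1-u^2)\psi'=2\psi$ for the first identity, we find
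$$v_{3,2\theta}=4[v_{1,\theta},v_{2,\theta}],\qquad\partial_\theta(\theta^{-m}v_{m,\theta})=-\theta^{-m-1}v_{m+1,\theta}\quad(m\le2).\tag{9}$$
Put $\rho(s)=\min(s,1/s)$. For $m\in\{1,2\}$, $1\le\theta\le w^{-2}$, $u\ge0$ and $l\ge0$, we have
$$(u+w)^{l-1}|v_{m,\theta}^{(l)}(u)|\le C^{l+1}l!^2\rho\big(\theta(u+w)^2\big).\tag{10}$$

To prove (10) for $u<1$, apply Cauchy's estimate on the complex disc of radius $c(u+w)(1-u)$ about $u$. If $u\le w$, then $|v_{m,\theta}|\le C\theta w^3$ on the disc, which suffices. If $u>w$, put $s=\theta\psi(u)$. On the disc $|\psi/\psi(u)-1|\le1/2$, so $|v_{m,\theta}|\le Cus^me^{-s/2}$. Now (10) follows from
$$(1-u)^{-1}\le2(1+s),\qquad(1+s)^le^{-s/4}\le C^{l+1}l!,\qquad s^me^{-s/4}\le C\rho(\theta u^2).$$

Next let $v_j=v_{m_j,\theta_j}$ with $m_j\in\{1,2\}$, where $w^{-2}\ge\theta_1\ge\dots\ge\theta_k\ge1$ and $\theta_{j+2}\le\theta_j/2$. Necessarily $k\le CJ$. We claim that
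$$|D_{v_k}\cdots D_{v_1}\Xi_0|\le(C\eta^{-2})^k\le\eta^{-CJ}.\tag{11}$$

We may assume that all $N_i\le1$. On the block $i-1\le\tau\le i$, both $p$ and $H+w$ are then within absolute factors of $we^i$. Put $\rho_{ij}=\rho(\theta_jw^2e^{2i})$. For a nonempty set $\alpha=\{j_1<\dots<j_d\}$ write
$$\partial_\alpha=\partial_{v_{j_d}}\cdots\partial_{v_{j_1}},\qquad\rho_{i\alpha}=\prod_{j\in\alpha}\rho_{ij}.$$
By (5), each of
$$\partial_\alpha y,\qquad\frac d{d\tau}\partial_\alpha y,\qquad\partial_{\alpha\setminus\{j_1\}}\{p^2v_{j_1}'''(H)e^{2y}\}$$
is a sum of at most $(d+1)!$ terms $(pe^y)^q\prod_{j\in\alpha}v_j^{(l_j)}(H)$ with $\sum l_j=d+q$, where $q=0,1,2$ respectively. By (10), all three are at most $C^dd!^3\rho_{i\alpha}$ in modulus on block $i$.

As $v_j'(0)=0$, we have $S_{v_j}=\sum_iS_{ij}$, where $S_{ij}$ is the contribution of block $i$ to the integral. Leibniz's rule and Hölder's inequality for the six factors in $N_i$ now give
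$$|\partial_\alpha N_i|+|\partial_{\alpha\setminus\{j_1\}}S_{ij_1}|\le(C\eta^{-2})^dd!^3\rho_{i\alpha}.\tag{12}$$

Let $\Xi_{i\alpha}$ be the result of applying $\partial_{v_j}+S_{ij}$, for $j\in\alpha$ in increasing order, to $\chi(N_i)$. It is a sum of at most $(d+1)!$ terms. Each term is $\chi^{(l)}(N_i)$, with $l\le d$, times a product of factors of the two types in (12), indexed by the classes of a partition of $\alpha$. Hence
$$|\Xi_{i\alpha}|\le(C\eta^{-2})^dd!^6\rho_{i\alpha}.$$
For each integer $s\ge0$, at most $4s+2$ indices $j$ have $\rho_{ij}\ge2^{-s}$. Therefore $\rho_{i\alpha}^{1/2}\le C^d2^{-d^2/16}$. This absorbs the factorial, and we obtain
$$|\Xi_{i\alpha}|\le(C\eta^{-2})^d\rho_{i\alpha}^{1/2}.$$
The same bound holds with $d=0$ for $\Xi_{i\emptyset}=\chi(N_i)$. Finally, $D_{v_k}\cdots D_{v_1}\Xi_0$ is the sum of $\prod_i\Xi_{i\alpha_i}$ over all ways of distributing $1,\dots,k$ among sets $\alpha_1,\dots,\alpha_J$. Its modulus is at most
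$$(C\eta^{-2})^k\prod_{j=1}^k\sum_{i=1}^J\rho_{ij}^{1/2}.$$
Each inner sum is bounded by two geometric series with an absolute bound. This proves (11).

*Step 4. From coarse fields to fine fields.* Define
$$\mathcal A(\Xi)=\int\{a(G_y)-y(0)\}\,\Xi\,d\mathbb W.$$
There is $t_0=t_0(\beta,L,\lambda)>0$ such that the fields $v=v_{m,\theta}$ with $m\le2$ and $1\le\theta\le2$ satisfy $t_0\|v'\|_\infty\le\eta/2$, and their maps $R$ in (3) satisfy $\|\log r\|_{C^\beta}\le L$ for $|t|\le t_0$. This is the only use of $\beta$ in the proof. For these fields, (1), (3) and (8) give
$$|\mathcal A(D_v\Xi)|\le C'\varepsilon\big(\sup|\Xi|+\sup|D_v\Xi|\big).\tag{13}$$

Let $\mathcal F(\theta)$ consist of $\Xi_0$ and those functionals in (11) for which $\theta_{j+1}\le\theta_j/2$ for all $j$ and $\theta_k\ge\theta$. For $l\ge1$ put
$$M_l=\sup\big\{|\mathcal A(D_{v_{m,\theta}}\Xi)|:\ m\in\{1,2\},\ 1\le\theta\le\min(2^l,w^{-2}),\ \Xi\in\mathcal F(\theta)\big\}.$$
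The bound (11) applies to both $\Xi$ and $D_{v_{m,\theta}}\Xi$ in this supremum. Thus (13) gives $M_1\le C'\varepsilon\eta^{-CJ}$.

Let $2^l<\theta\le\min(2^{l+1},w^{-2})$ and $\Xi\in\mathcal F(\theta)$. For $2^l\le s\le\theta$ and $m\in\{1,2\}$, we have $D_{v_{m,s/2}}\Xi\in\mathcal F(s/2)$ and $1\le s/2\le2^l$. By (6) and (9),
$$|\mathcal A(D_{v_{3,s}}\Xi)|=4\big|\mathcal A(D_{v_{1,s/2}}D_{v_{2,s/2}}\Xi)-\mathcal A(D_{v_{2,s/2}}D_{v_{1,s/2}}\Xi)\big|\le8M_l.$$
The second identity in (9) gives
$$v_{m,\theta}=(\theta/2^l)^mv_{m,2^l}-\int_{2^l}^\theta(\theta/s)^mv_{m+1,s}\frac{ds}s.$$
Using this first for $m=2$ and then for $m=1$, we bound $|\mathcal A(D_{v_{m,\theta}}\Xi)|$ by $36M_l$ and $74M_l$ respectively. Thus $M_{l+1}\le74M_l$. Only $CJ$ steps are needed to reach $w^{-2}$, so $M_l\le C'\varepsilon\eta^{-CJ}$ for every $l$.

Now consider the fine field
$$v_*=v_{0,w^{-2}}=v_{0,1}-\int_1^{w^{-2}}v_{1,s}\frac{ds}s.$$
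The definitions give $|D_{v_{0,1}}\Xi_0|\le CJ\eta^{-2}$. By (11) with $k=1$, the same bound holds for $D_{v_*}\Xi_0$. From (13) for $v_{0,1}$ and the bound on $M_l$, we get
$$|\mathcal A(D_{v_*}\Xi_0)|\le C'\varepsilon\eta^{-CJ}.\tag{14}$$

*Step 5. The fine field is hard to detect.* We have $v_*'(0)=1$. Differentiating (4) for the functional $y(0)\Xi_0$ gives
$$\int y(0)D_{v_*}\Xi_0\,d\mathbb W=-\int\Xi_0\,d\mathbb W.\tag{15}$$
Also $|v_*'(u)|\le C\exp\{-u^2/(2w^2)\}$, and the flow of $v_*$ satisfies $\varphi_t=\int_0^tv_*'\circ\phi_s\,ds$. For $|t|\le1$, the chi-square divergence of $G_{T_ty}$ from $G_y$ is therefore
$$\frac12\int_{-1}^1(\phi_t'-1)^2du\le Ct^2w.$$
By (2), we can apply (8) to $b=a(G_y)$ with $\delta=4\varepsilon$ and with $c'/(1+\sqrt{nw})$ in place of $t_0$. This yields
$$\Big|\int a(G_y)D_{v_*}\Xi_0\,d\mathbb W\Big|\le C'\varepsilon\Big\{(1+\sqrt{nw})\int\Xi_0\,d\mathbb W+J\Big\}.\tag{16}$$

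We combine (14), (15) and (16), divide by $\int\Xi_0\,d\mathbb W$, and use (7). Since $\log(1/\eta)\le2\ell(\lambda)$ and $w\le3e^{-J}$, we obtain
$$1\le C'\varepsilon\big(\sqrt{nw}+\eta^{-CJ}\big)\le C'\varepsilon\big(\sqrt n\,e^{-J/2}+e^{\gamma J}\big),$$
where $\gamma=c_2\ell(\lambda)$ and $c_2$ is absolute. The choice $J=2+\lceil(\log n)/(2\gamma+1)\rceil$ gives $\varepsilon\ge c'n^{-\gamma/(2\gamma+1)}$, and the theorem follows. $\square$

### Proof of Theorem 2.3

From now on constants depend only on $\beta$ and $L$, unless they are called absolute.

(i) Let $p_\pm$ be as in the Example, put $q_G=(h/2)(1/p_-+1/p_+)$, and define $q_F$ in the same way. For $\beta\le2$ we have
$$\frac1{R(u_0+s)-R(u_0)}=\frac1{r_0s}\{1-bs+O(|s|^\beta)\},$$
where $b=r'(u_0)/(2r_0)$ if $\beta>1$ and $b=0$ otherwise. Take $s=p_+$ and $s=-p_-$, and subtract. The terms in $b$ cancel, and $p_\pm\le h$, so $q_F=r_0^{-1}q_G\{1+O(h^\beta)\}$. As $e^{-L}\le q_G/q_F\le e^L$, it follows that $q_G/q_F=r_0+O(h^\beta)$.

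Each of the four counts $N$ is binomial with success probability $p\ge e^{-L}\lambda h$. Put $\xi=(N+1)/\{(n+1)p\}$. Then $E(\xi-1)^4\le C(np)^{-2}$, and
$$E\xi^{-4}\le24\{(n+1)p\}^4E\frac1{(N+1)(N+2)(N+3)(N+4)}\le24.$$
Thus both $\xi-1$ and $\xi^{-1}-1$ have second moment $O(1/(n\lambda h))$. The ratio $\widehat q_Y/q_G$ lies between the two values of $\xi^{-1}$ for the second sample. The ratio $q_F/\widehat q_X$ lies between the two values of $\xi$ for the first sample. These ratios are independent, and (i) follows.

(ii) We show that the recursion which defines $\widehat r_2$ is a contraction. Let $t=(t_1,\dots,t_k)$ with $t_i=i/k$, and give $\mathbf C^k$ the maximum norm. For $\xi\in\mathbf C^k$, let $\Pi[\xi]$ be the polynomial of degree at most $k$ with values $0$ at $0$ and $\xi_i$ at $t_i$. Lagrange's formula gives $|\Pi[\xi](\zeta)|\le(6e)^k|\xi|$ for $|\zeta|\le2$.

Let $\mathcal B$ be the space of bounded analytic functions on $\{|\zeta|<4\}$ which vanish at $0$, with the supremum norm. For $\phi\in\mathcal B$ and $z\in\mathbf C^k$ with $\|\phi\|<1$ and $|z-t|<1$, define
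$$\Gamma(\phi,z)(\zeta)=4\big\{\phi-\Pi[z-t+\phi(z)]\circ(\mathrm{id}+\phi)\big\}(\zeta/4),$$
where $\phi(z)$ is taken coordinatewise. The map $\Gamma$ is holomorphic with values in $\mathcal B$. It satisfies $\Gamma(0,t)=0$ and $\|\Gamma\|\le4+8(6e)^k$. By Cauchy's estimates, its first and second derivatives have norm at most $C_0^k$ on the ball of radius $1/2$ about $(0,t)$, where $C_0\ge5$ is absolute.

The derivative in $\phi$ at $(0,t)$ is the map $\phi\mapsto4(\phi-\Pi[\phi(t)])(\cdot/4)$. Hermite's contour formula bounds the interpolation error on the unit disc by $(4/3)(2/3)^{k+1}\|\phi\|$. So this derivative has norm at most $4(2/3)^k\le4^{-\beta-1}$. Put
$$\kappa=\tfrac12\,4^{-\beta},\qquad\delta=4^{-\beta-1}C_0^{-k},\qquad\delta'=\tfrac12\delta C_0^{-k}.$$
For $\|\phi\|,\|\tilde\phi\|\le\delta$ and $|z-t|,|\tilde z-t|\le\delta'$, the mean value inequality gives
$$\|\Gamma(\phi,z)-\Gamma(\tilde\phi,\tilde z)\|\le\kappa\|\phi-\tilde\phi\|+C_0^k|z-\tilde z|,\qquad\|\Gamma(\phi,z)\|\le\delta.\tag{17}$$
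Since $k\le8\beta$, we can choose the absolute constant $c_1$ so that $2<\beta\le c_1\ell(\lambda)$ implies $1-\lambda\le\delta'/2$.

Let $P$ be the Taylor polynomial of degree $\lceil\beta\rceil$ of $u\mapsto R(u_0+u)-R(u_0)$. For small $h_0$, we have $P'\ge e^{-L}/2$ on $[-4h_0,4h_0]$. Let $F_n$ be the empirical distribution function of the $X_i$, and let a bar denote subtraction of the value at $0$. Define
$$z^0_{ji}=\frac{\bar G(h_jt_i)}{h_j},\qquad z^Y_{ji}=\frac{\bar G_n(h_jt_i)}{h_j},\qquad z^X_{ji}=\frac{P^{-1}(\bar F_n(h_jt_i))}{h_j},$$
$$e_j=h_j^{-1}\max_i\big(|\bar G_n-\bar G|+|\bar F_n-\bar F|\big)(h_jt_i).$$
We have $|z_j^0-t|\le1-\lambda$, $Ee_j^2\le C/(nh_j)$ and $\bar F=P(\bar G)+O(|\bar G|^{\beta+1})$.

Let $\mathcal E$ be the event that $\max_{j<J}e_j\le c$. Its complement has probability at most $C/(nh_J)$. If $c$ and $h_0$ are small enough, then on $\mathcal E$ the vectors $z_j^X$ are well defined and
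$$|z_j^X-z_j^0|+|z_j^Y-z_j^0|\le C(h_j^\beta+e_j)\le\delta'/2\qquad(j<J).\tag{18}$$

Let $\Psi_j^X$ and $\Psi_j^Y$ be the maps computed from the two samples. Put
$$\phi_j^Y(\zeta)=\frac{\Psi_j^Y(h_j\zeta)}{h_j}-\zeta,\qquad\phi_j^X(\zeta)=\frac{\Psi_j^X(P(h_j\zeta))}{h_j}-\zeta.$$
For either sample, the definition of $\Psi_{j+1}$ says exactly that $\phi_{j+1}=\Gamma(\phi_j,z_j)$. The initial functions are
$$\phi_0^Y(\zeta)=\frac{\zeta}{z^Y_{0k}}-\zeta,\qquad\phi_0^X(\zeta)=\frac{P(h_0\zeta)}{P(h_0z^X_{0k})}-\zeta.$$
On $\mathcal E$ their norms are at most $5\delta'+Ch_0$, which is at most $\delta$ for small $h_0$. So (17) applies at every step. With (18) it gives
$$\|\phi_J^X-\phi_J^Y\|\le2\delta\kappa^J+C\sum_{j<J}\kappa^{J-1-j}(h_j^\beta+e_j)\le C\Big(h_J^\beta+\sum_{j<J}e_j\Big).$$

On $\mathcal E$, both $(\phi_J^X)'(0)$ and $(\phi_J^Y)'(0)$ have modulus at most $\delta/4$. Hence the truncation is inactive, and
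$$\widehat r_2=r_0\,\frac{1+(\phi_J^Y)'(0)}{1+(\phi_J^X)'(0)},\qquad|\widehat r_2-r_0|\le C\|\phi_J^X-\phi_J^Y\|.$$
The $L^2$ norm of $\sum_{j<J}e_j$ is at most $C(nh_J)^{-1/2}$. Outside $\mathcal E$ the error is bounded by a constant. This proves (ii). The last assertion follows by taking $h$ or $h_J$ of order $n^{-1/(2\beta+1)}$. $\square$

### Proof of Theorem 3.1

Put $h=(n\lambda)^{-1/(2\beta+1)}/4$. The upper bound is Theorem 2.3 (i). For the lower bound we apply Lemma 4.1 around a rectangle of distributions.

Let $v$ be a field supported in $I$ with $v'(0)=\|v'\|_\infty=1/4$, and let $\phi_t$ be the flow of $hv(\cdot/h)$. Let $\sigma_s$ be the flow of a fixed field which equals $-u$ on $[-1/2,1/2]$. Let $G_0$ be uniform on $[-1/\sqrt2,1/\sqrt2]$. For $0\le t\le1$ and $0\le s\le s_*=\log\{1/(2\lambda)\}$, define
$$2G_{s,t}-1=\sigma_s\circ\phi_t\circ(2G_0-1).$$
On $I$ the density of $G_{s,t}$ lies between $e^{-s}/2$ and $1$. Thus $G_{s,t}\in\mathcal G(\lambda)$. Write $a(s,t)=a(G_{s,t})$.

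Steps of a small constant length in $s$ give pairs in $\mathcal P$. At $s=0$, so do steps of length at most $ch^\beta$ in $t$, because $\|\log\phi_t'\|_{C^\beta}\le Cth^{-\beta}$. Summing (1) along these steps, we get
$$|a(s_*,t)-a(0,t)+s_*|\le C\varepsilon(1+s_*),\qquad|a(0,1)-a(0,0)-\tfrac14|\le C\varepsilon h^{-\beta}.$$

The densities of $G_{s_*,t}$ and $G_{s_*,t'}$ agree outside a set of mass $O(\lambda h)$, and on that set their logarithms differ by $O(|t-t'|)$. Their chi-square divergence is therefore $O(\lambda h|t-t'|^2)$. Summing (2), we get
$$|a(s_*,1)-a(s_*,0)|\le C\varepsilon(1+\sqrt{n\lambda h}).$$

The increments of $a$ around the rectangle add to zero. Since $s_*\le\log n\le(n\lambda)^{\beta/(2\beta+1)}$, it follows that
$$\tfrac14\le C\varepsilon\big(1+s_*+h^{-\beta}+\sqrt{n\lambda h}\big)\le C\varepsilon(n\lambda)^{\beta/(2\beta+1)}.$$
This is the required lower bound. $\square$
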